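# The Cost of a Second Bundle: Clearing Combinatorial Auctions in Cube-Root Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative combinatorial auctions search for clearing prices by posting item prices and observing demand. Recent work learns policies that shorten this search when each bidder wants one publicly known bundle, a setting in which polylogarithmically many rounds suffice. We ask how many rounds the best policy needs once bidders can choose between bundles. For $n$ bidders with $k\ge2$ public bundles each, we prove that the worst-case answer is $k\,n^{1/3}$, up to logarithmic factors in $n$. The lower bound holds for randomized policies that know the valuation distribution, at a fixed clearing tolerance. The matching policy handles any number of items, arbitrary bundles, and correlated values, provided that clearing prices exist. It moves toward the posterior mean of the clearing prices and explores by averaging the clearing prices of sampled markets. A second bundle therefore raises the cost of price discovery from polylogarithmic to polynomial, and further bundles raise it linearly.

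## 1 Introduction

Bidders in spectrum and procurement auctions often have alternatives. A carrier may accept either of two sets of licenses, and a supplier may serve either of two groups of routes. An iterative auction learns these preferences from responses to posted prices. Since every response takes deliberation, the number of rounds is a central measure of its cost.

Bayesian auctions reduce this cost by using a prior over values [Brero and Lahaie 2018; Brero et al. 2019]. Paul Tosta et al. [2026] make expected rounds to clearing the explicit objective and train policies for single-minded bidders with public bundles. They also give one-item markets with $K$ value profiles in which greedy pricing takes order $K$ rounds and informative pricing takes order $\log K$. They leave multi-minded bidders and larger markets open.

Before extending such policies, one would like to know what any policy could achieve. Two features pull in opposite directions. A round returns $n$ reports, so it can reveal a great deal. However, all bidders face the same prices, and each reports only its favorite bundle. An alternative that matters for clearing can stay hidden behind that favorite.

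We determine the outcome of this tradeoff. Let $R(n,k,\varepsilon)$ be the optimal expected number of rounds to reach a clearing gap below $\varepsilon$, in the worst case over items, public bundles, and known priors for which clearing prices exist. For all $k\ge2$, all $\varepsilon\le1/100$, and all sufficiently large $n$,

$$
\Omega\!\left(k\Big(\frac{n}{\log n}\Big)^{1/3}\right)\;\le\;R(n,k,\varepsilon)\;\le\;O\!\left(k\,n^{1/3}\log^6\frac n\varepsilon\right).
$$

To our knowledge, the upper bound is the first for arbitrary bundles and a fixed additive tolerance that is sublinear in the number of bidders and independent of the number of items. The lower bound shows that no training method or choice of informative queries gives polylogarithmic rounds in general, even for $k=2$.

## 2 Preliminaries

There are $m$ indivisible items and $n$ bidders. Bidder $i$ has a public menu $\mathcal S_i$ consisting of $\varnothing$ and at most $k$ nonempty bundles. It has private values $v_i(S)\in[0,1]$ for $S\in\mathcal S_i$, with $v_i(\varnothing)=0$. It values any set of items at the best menu bundle that the set contains.

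In each round the auctioneer posts one vector $p\in\mathbb R_+^m$, and bundle $S$ costs $p(S)=\sum_{j\in S}p_j$. Every bidder reports a bundle $q_i(p)$ attaining

$$
u_i(p)=\max_{S\in\mathcal S_i}\{v_i(S)-p(S)\},
$$

with ties broken by a fixed public order on its menu.

Let $W^\star(v)$ be the largest total value of an allocation of disjoint menu bundles. The clearing gap is

$$
G(p;v)=\sum_i u_i(p)+\sum_jp_j-W^\star(v)\ge0. \tag{1}
$$

It vanishes exactly at prices that support an efficient allocation [Bikhchandani and Mamer 1997]. We call $v$ *clearable* if such prices exist. We omit $v$ from the notation when it is understood and write $a_+=\max\{a,0\}$.

We use the protocol of Paul Tosta et al. [2026]. The profile is drawn once from a prior $F$ that the policy knows. The auction ends at the first posted vector with $G<\varepsilon$, and $J_F(\pi)$ is the expected number of rounds under policy $\pi$. Priors have finite support consisting of clearable profiles. None of our bounds depends on the size of the support.

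## 3 The Cost of a Second Bundle

For $k=1$, lowering all prices proportionally reveals how close every bidder is to buying. An elementary argument then gives $O(\log^2(2n/\varepsilon))$ rounds, which Appendix A.3 records for comparison. With a second bundle, a discount can simply reinforce the choice that the bidder has already reported.

**Theorem 1 (Lower bound).** *There are absolute constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $k\ge2$, there are public menus over $n^{O(k)}$ items and a prior $F$ on clearable profiles such that, for every $\varepsilon\le1/100$, every randomized policy clears within*

$$
c\,k\,(n/\log n)^{1/3}
$$

*rounds with probability at most $1/10$.*

The construction has $H$ layers of $N$ nodes. Each node owns a block of items, and hidden permutations connect consecutive layers. Clearing requires high prices along the path from a public starting node.

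Each bidder holding information about a node can buy the whole layer, or give up part of that node's block at a loss of order $1/H$. Its report is informative only if the block is expensive and the rest of the layer is affordable. A price vector meets both conditions for only $O(H)$ nodes per layer. The auctioneer can therefore follow the path in $H$ steps or search all nodes in about $N/H$ steps. These costs balance at $N\approx H^2$, which takes about $H^3$ bidders.

To obtain the factor $k$, we encode each pointer across many bundle values, so that reading it takes order $k$ rounds. Appendix A.1 contains the proof.

## 4 The Mixture Policy

**Theorem 2 (Upper bound).** *For all $n,k\ge1$, all $0<\varepsilon\le1$, any public menus, and any prior $F$ on clearable profiles, the policy below posts prices in $[0,1]^m$ and satisfies*

$$
J_F(\pi)=O\!\left(k\,n^{1/3}\log^6(2n/\varepsilon)\right).
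$$

The policy uses the parameters

$$
\delta=\frac{\varepsilon}{24n},\qquad B=\Big\lceil\log_2\frac{8n}{\delta}\Big\rceil,\qquad M=(k+1)(B+1),\qquad T=\lceil2Mn^{1/3}\rceil .
$$

**Anchors and plans.** Let $P=\{p\in[0,1]^m:\sum_jp_j\le n\}$. Every zero-gap vector lies in $P$. Its prices sum to at most $W^\star\le n$, and a price above one could be lowered without changing any $u_i$. Fix a zero-gap vector $p^\star(v)$ for each profile.

A *phase* begins by posting an *anchor* $p\in P$ and observing $S_i^0=q_i(p)$. An *alternative* of bidder $i$ is a pair $c=(i,S)$ with $S\in\mathcal S_i$, and we write $c\in i$. Its hidden *slack* is

$$
s_c=u_i(p)-\big(v_i(S)-p(S)\big)\in[0,n+1].
$$

For $z\in P$, define the public affine functions

$$
a_c(z)=(z-p)(S_i^0)-(z-p)(S),\qquad g(z)=\sum_j(z_j-p_j)-\sum_i(z-p)(S_i^0).
$$

At prices $z$, switching from $S_i^0$ to $S$ gains $a_c(z)-s_c$. Hence

$$
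G(z)-G(p)=g(z)+\sum_i\max_{c\in i}\{a_c(z)-s_c\}. \tag{2}
$$

A *plan* $x=(z,w)$ consists of target prices $z$ and an allowance $w_i$ for each bidder's gain from switching. Set

$$
y_c(x)=a_c(z)-w_i\quad(c\in i),\qquad \operatorname{cost}(x)=g(z)+\sum_iw_i .
$$

The *ideal plan* $x^\star(v)$ has $z=p^\star(v)$ and $w_i=\max_{c\in i}\{a_c(z)-s_c\}$. Since $|a_c|\le2n$ on $P$, we have $0\le w_i\le 2n$ and

$$
y_c(x^\star)\le s_c,\qquad -4n\le y_c(x^\star)\le2n,\qquad \operatorname{cost}(x^\star)=-G(p). \tag{3}
$$

**Informative queries.** To *sweep* a plan $(z,w)$ is to post $p+2^{-h}(z-p)$ for $h=1,\dots,B$. A phase proceeds in *batches*. Let $\mathbb E_t$ denote expectation given the reports and policy randomness before batch $t$. Batch $t$ sweeps the following plans:

1. The posterior mean $\mu_t=\mathbb E_t[x^\star]$.
2. For each $A\in\{1,2,4,\dots,2^B\}$, the average of the ideal plans of $A$ fresh, independent draws from that same posterior.

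**Accepting a plan.** Let $\ell_{c,t}$ be the minimum of $s_c+\delta$ over the posterior support before batch $t$. This bound never decreases within a phase. Define the *margin*

$$
\sigma_{c,t}=5\ell_{c,t}-y_c(\mu_t).
$$

Each alternative has a *reserve* $R_c$, set to $8nM$ at the start of the phase. The phase has stages $d=0,\dots,B-1$, and each stage lasts until $T$ of its batches have been accepted. A batch in stage $d$ is *accepted* if

$$
2^d\sigma_{c,t}\ge-\frac{R_c}{2M}\quad\text{for every }c. \tag{4}
$$

On acceptance, $\mu_t$ receives weight $2^d$, and $2^d\sigma_{c,t}$ is added to each $R_c$. The sweeps are performed whether or not the batch is accepted.

**Updating prices.** At the end of the phase, let $\bar x=(\bar z,\bar w)$ be the weighted average of the accepted means. The next anchor is

$$
p'=p+(\bar z-p)/5.
$$

An *attempt* starts at $p=0$, runs $4B$ phases, and posts the final anchor. Posteriors within an attempt ignore the clearing signal. If the attempt fails, the policy conditions on everything it has observed and starts another.

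**Why a cube root appears.** Suppose $k$ is constant and ignore logarithms. An average of $T$ means can absorb a few errors that exceed a bidder's margin by a factor of up to $T$. An error larger than that remains visible after averaging $T$ sampled plans, so $T$ batches screen about $T^2$ sampled markets for such errors. A bidder therefore causes a rejection with probability about $1/T^2$. The number of batches is about $T+n/T^2$, which is smallest at $T\approx n^{1/3}$. Appendix A.2 gives the proof and derives the following consequence.

**Corollary 3 (No prior is needed).** *For any public menus and any finite set of clearable profiles, a single randomized policy attains the bound of Theorem 2 on every profile in the set.*

For example, the set may contain all clearable profiles on an arbitrarily fine monetary grid.

## 5 Related Work

Subgradient auctions have convergence guarantees that are polynomial in the inverse tolerance [Abernethy et al. 2016]. Demand queries also suffice to solve the allocation linear program [Blumrosen and Nisan 2009]. Paes Leme and Wong [2017] use cutting planes to find exact clearing prices from $\widetilde O(m^2)$ aggregate-demand queries, or $\widetilde O(m)$ for gross substitutes. These methods apply to more general valuations. Our policy uses public menus and individual reports to remove the dependence on $m$.

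Dobzinski et al. [2014] and Assadi [2017] study how much interaction is needed for approximately efficient allocation. Nisan [2019] proves a polynomial round lower bound for deterministic demand-query algorithms for approximate matching, where randomized algorithms need only logarithmically many rounds. Theorem 1 concerns common posted prices and applies to randomized policies with two public bundles per bidder.

Our lower bound borrows three ideas. A chain with small offsets underlies Nemirovski's [1994] lower bound for parallel convex optimization. The choice between following pointers and reading the whole table is the standard tradeoff in parallel pointer chasing; see Carolan et al. [2024]. The encoding of pointers is secret sharing from linear codes [Massey 1993].

The policy draws on posterior sampling [Thompson 1933], revealed-preference inequalities [Afriat 1967], and iterative refinement [Adil et al. 2019]. Its analysis is related in spirit to constraint sampling [Clarkson 1995] and to the cube-root width reduction of Christiano et al. [2011]. Maehara and Yamaguchi [2018] also optimize packing programs with known constraints and hidden values, but they can query values directly.

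## 6 Scope and Limitations

Bidders respond myopically, prices may rise and fall, and clearing is detected by the test in Section 2. The hard instances have correlated values and large bundles. Their number of items is polynomial in $n$ for fixed $k$ but exponential in $k$. We do not determine the optimal bound under additional restrictions on these features.

The two theorems differ by logarithmic factors. These factors are large, so we make no claim that the policy improves on learned policies in small markets. For an explicitly listed prior, the policy needs one linear program per profile, followed by sampling and averaging. Corollary 3 is an existence statement.

## 7 Conclusion

With $k\ge2$ public bundles per bidder, the worst-case cost of price discovery is $k\,n^{1/3}$ rounds up to logarithmic factors. Common prices limit how many hidden alternatives one round can expose, and averages of sampled clearing prices attain that limit. It remains open whether independent values or small bundles restore polylogarithmic convergence.

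## A Theoretical Details

### A.1 Proof of the Lower Bound

Fix an integer $H\ge2000$. Let $N=2^r$ be the least power of two with $N\ge202H^2$, and set

$$
\kappa=k-1,\qquad D=r\kappa,\qquad \gamma=\frac1{100H}.
$$

**The code.** Let $\Lambda=r+20D$. There is a binary linear code $\mathcal C$ of length $\Lambda$ and dimension $\lfloor\Lambda/2\rfloor$ such that both $\mathcal C$ and its dual have minimum distance greater than $\Lambda/10$. To see this, choose a uniformly random subspace of that dimension. A fixed nonzero vector lies in the subspace or its dual with probability at most $3\cdot2^{-\Lambda/2}$. At most $2^{0.47\Lambda}$ vectors have weight at most $\Lambda/10$. Since $\Lambda>100$, the union bound is below one.

Call the first $r$ bits of a codeword $\omega$ its *address*. Call the remaining bits $\omega_1,\dots,\omega_{20D}$ its *shares*. Since $\Lambda/10\ge r+D$, the code has two properties.

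- **(C1)** Distinct codewords differ in more than a $1/20$ fraction of their shares.
- **(C2)** In a uniform codeword, the address bits and any $D$ shares are independent and uniform.

The second property holds because a linear dependence among these coordinates would give a nonzero dual word of weight at most $r+D$.

**Items and prior.** Nodes are pairs $(t,j)$ with $t\in\{1,\dots,H\}$ and $j\in\{0,1\}^r$. Node $(t,j)$ owns the block of items $Z_{t,j}=\{(t,j,\omega):\omega\in\mathcal C\}$. Layer $t$ is $Z_t=\bigcup_jZ_{t,j}$.

Draw independent uniform permutations $\phi_1,\dots,\phi_H$ of $\{0,1\}^r$. Given these, independently assign each node a uniform codeword $\omega^{t,j}$ with address $\phi_t(j)$. The *path* is defined by $j_1=0$ and $j_{t+1}=\phi_t(j_t)$. The *planted item* of layer $t$ is $(t,j_t,\omega^{t,j_t})$.

**Bidders.** Partition the share positions into $20r$ groups of size $\kappa$. There are three kinds of bidders.

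1. There is a *share bidder* for each node $(t,j)$, each group, and each $b\in\{0,1\}$. It values $Z_t$ at $1$. For each position $h$ in its group, its menu also contains the *trimmed bundle*
$$
Z_t\setminus\{(t,j,\omega):\omega_h=b\}.
$$
This bundle is worth $1-\gamma$ if $\omega_h^{t,j}\ne b$, and $0$ otherwise.

2. There is a *link bidder* for each $t<H$ and each $j'\in\{0,1\}^r$. It has value $1$ for the single bundle
$$
\{(t,j,\omega)\in Z_t:\text{the address of }\omega\text{ is not }j'\}\ \cup\ Z_{t+1,j'}.
$$

3. One *start bidder* has value $1$ for $Z_{1,0}$.

All menus are public and contain at most $k$ nonempty bundles. Only the values of trimmed bundles are hidden.

**Lemma 4.** *Every profile in this construction is clearable. If $G(p)<1/100$, then in every layer the planted item carries more than half of $p(Z_t)$.*

*Proof.* Price the planted items at $1$ and all other items at $0$. A trimmed bundle of positive value never omits the planted item of its layer. A link bundle contains the planted item of layer $t+1$ if $j'=j_{t+1}$, and that of layer $t$ otherwise. Each $Z_t$ and the start bundle also contain a planted item. Thus all utilities are zero and the prices sum to $H$. Giving each layer to one of its share bidders yields welfare $H$. Hence $W^\star=H$, and these prices have zero gap.

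Now take any $p$ with $G(p)<1/100$, and put $o_t=(p(Z_t)-1)_+$. Let $U_t$ be the largest utility of a share bidder of $(t,j_t)$. Let $V_t$ be the utility of the link bidder indexed by $(t,j_{t+1})$, and let $V_0$ be that of the start bidder. Each layer also has a share bidder off the path, with utility at least $(1-p(Z_t))_+$. Equation (1) therefore gives

$$
\sum_{t=1}^H(o_t+U_t)+\sum_{t=0}^{H-1}V_t\le G(p). \tag{5}
$$

Write $\alpha_t=p(Z_{t,j_t})$, and let $\beta_t$ be the price of the planted item of layer $t$. For each position $h$, some trimmed bundle of value $1-\gamma$ omits exactly the items of $Z_{t,j_t}$ that disagree with the planted codeword at $h$. Its utility is at most $U_t$, so those items cost at most $\gamma+o_t+U_t$ in total. Averaging over $h$ and using (C1),

$$
\alpha_t-\beta_t\le20(\gamma+o_t+U_t).
$$

The link bundle indexed by $(t,j_{t+1})$ omits the planted item of layer $t$, so it costs at most $1+o_t-\beta_t+\alpha_{t+1}$. This bidder and the start bidder give

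$$
\alpha_{t+1}\ge\beta_t-o_t-V_t,\qquad \alpha_1\ge1-V_0 .
$$

Chaining these inequalities and applying (5) yields $\beta_t\ge1-20\gamma H-21G(p)>0.59$. Equation (5) also gives $p(Z_t)<1.01$. ∎

**Simulating demand.** Say that $p$ *exposes* node $(t,j)$ if

$$
p(Z_{t,j})\ge\gamma\qquad\text{and}\qquad p(Z_t\setminus Z_{t,j})\le1 .
$$

A vector exposes at most $1+1/\gamma\le101H$ nodes per layer. If the first condition fails, every trimmed bundle of the node is strictly worse than $Z_t$. If the second fails, every such bundle is strictly worse than $\varnothing$. Reports at unexposed nodes thus do not depend on hidden values.

We give the policy additional information. In each round, process the exposed nodes and their $40r$ share bidders in a fixed order. To *inspect* a bidder, list its trimmed bundles by increasing price, using its tie order for equal prices. Disclose the corresponding shares one at a time, and stop at the first bundle of positive value. No later trimmed bundle can be demanded, so the disclosures determine the report.

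As soon as $D$ distinct shares of a node have been disclosed, reveal its entire codeword and call the node *open*. A *new disclosure* is the disclosure of a previously undisclosed share at an unopened node.

Fix the policy's random seed, and run it as though every clearing test fails. This run agrees with the real one up to and including the first clearing round. Its prices are functions of the information disclosed earlier. By (C2), the likelihood of the shares disclosed at an unopened node does not depend on that node's address. Conditional on the disclosed information, the following facts therefore hold at every moment.

- **(P1)** The permutations are independent. Each is uniform subject to the addresses of the open nodes in its layer.
- **(P2)** Even given all the permutations, each new disclosure is a fair bit. It finds a bundle of positive value, and so stops the inspection, with probability $1/2$.
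- **(P3)** Even given all the permutations, an unopened node's codeword is uniform over at least $2^{10D-r-D}\ge N^{8\kappa}$ possibilities.

*Proof of Theorem 1.* Consider the first $T_0=\lfloor H\kappa/2000\rfloor$ rounds. Call a state *sparse* if every layer has at most $N/2$ open nodes. We bound the probabilities of three events.

*The state ceases to be sparse.* This requires at least $M_0=ND/2$ new disclosures in some layer. The number of inspections in that layer is at most $40r\cdot101H\cdot T_0\le M_0/4$. Hence at most $M_0/4$ of its first $M_0$ new disclosures find a bundle of positive value. By (P2) and Chebyshev's inequality for $M_0$ fair bits, this has probability at most $4/M_0$. The union bound over layers is at most $8H/N\le0.01$.

*The state stays sparse and every path node opens.* Define the *front* to be the first unopened path node. The disclosed information determines it. Suppose a round starts in a sparse state with the front in layer $t_0$. By (P1), $j_{t_0+1}$ is uniform over at least $N/2$ values and is independent of the later permutations. Since permutations are bijections, each $j_t$ with $t>t_0$ takes any given value with probability at most $2/N$.

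The expected number of unopened path nodes exposed in this round is thus at most

$$
1+H\cdot101H\cdot\frac2N\le2 .
$$

By (P2), an inspection makes at most two new disclosures in expectation, even given the path. The round therefore makes at most $160r$ new disclosures at path nodes in expectation. Opening the whole path requires $HD=Hr\kappa$ of them. Markov's inequality, applied to the count over rounds that start in a sparse state, bounds the probability by $160T_0/(H\kappa)\le0.08$.

*Some round clears although it starts with a front.* By Lemma 4, the most expensive item in the front's layer must then identify the front's codeword. By (P3), this has probability at most $N^{-8\kappa}$ per round. The total is at most $T_0N^{-8\kappa}\le0.01$.

Clearing within $T_0$ rounds implies one of these three events, so it has probability at most $1/10$.

The market has at most $41rNH=O(H^3\log H)$ bidders and at most $HN^{1+11\kappa}$ items. Given a large $n$, take $H=\lfloor c'(n/\log n)^{1/3}\rfloor$ for a small absolute constant $c'$, and add bidders of value zero to reach exactly $n$. Since $\kappa\ge k/2$, the theorem follows. ∎

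### A.2 Proof of the Upper Bound

We analyze each attempt as though it runs to completion, since earlier clearing only saves rounds. Lemmas 5, 6, and 8 concern a single phase.

Say that a plan $x$ swept in batch $t$ *hits* bidder $i$ if $y_c(x)\ge4\ell_{c,t}$ for some $c\in i$.

**Lemma 5 (Few hits).** *Each bidder is hit in at most $M$ batches.*

*Proof.* Call $c$ *measured* if $s_c+\delta$ varies by a factor of at most two over the current posterior support. A measured alternative stays measured throughout the phase.

First we show that a sweep of $(z,w)$ measures the alternative reported at its first price. Let $c_h$ be the alternative that bidder $i$ reports at step $h$, and write $\alpha_h=a_{c_h}(z)$ and $\beta_h=s_{c_h}$. At step $h$ the bidder maximizes $2^{-h}a_c(z)-s_c$. Comparing consecutive reports gives

$$
2^{-h-1}(\alpha_h-\alpha_{h+1})\le\beta_h-\beta_{h+1}\le2^{-h}(\alpha_h-\alpha_{h+1}).
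$$

Comparing the last report with $S_i^0$ gives $0\le\beta_B\le2^{-B}\alpha_B\le\delta$. The number $\Sigma=\sum_{h<B}2^{-h-1}(\alpha_h-\alpha_{h+1})$ is public, and every profile consistent with the reports satisfies

$$
\Sigma+\delta\le s_{c_1}+\delta\le2(\Sigma+\delta).
$$

Thus $c_1$ is measured after the sweep.

Now suppose that $x$ hits $i$ through $c$ in batch $t$, and that $c_1$ was already measured before the batch. The plan $x$ is a convex combination of ideal plans from the posterior support. Hence (3) gives $y_{c_1}(x)\le2\ell_{c_1,t}$. The bidder prefers $c_1$ to $c$ at the first price, so every profile that remains consistent satisfies

$$
s_c+\delta\ \ge\ s_{c_1}+\delta+\tfrac12\big(y_c(x)-y_{c_1}(x)\big)\ \ge\ \tfrac12y_c(x)\ \ge\ 2\ell_{c,t}.
$$

Every batch with a hit therefore measures a new alternative of $i$ or doubles one of its lower bounds. There are at most $k+1$ alternatives. Each bound lies in $[\delta,n+2]$ and so doubles at most $B$ times. ∎

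**Lemma 6 (Contraction).** *A phase has at most $BT+nM$ batches, and it rejects no batch in stage $0$. At all times,*

$$
R_c\ge\frac12\Big(8nM+\sum_{t\text{ accepted so far}}2^{d(t)}(\sigma_{c,t})_+\Big), \tag{6}
$$

*where $d(t)$ is the stage of batch $t$. The next anchor satisfies*

$$
\mathbb E\,G(p')\le\tfrac45\,\mathbb E\,G(p)+\varepsilon/20 .
$$

*Proof.* If $\sigma_{c,t}<0$ for some $c\in i$, then $\mu_t$ hits $i$. By Lemma 5, each bidder causes at most $M$ rejections, and each reserve decreases at most $M$ times. By (4), a decrease retains at least a $1-1/(2M)$ fraction of the reserve. Since $(1-1/(2M))^M\ge1/2$, inequality (6) follows. In particular $R_c\ge4nM$. Also $\sigma_{c,t}\ge-2n$ by (3), so (4) always holds in stage $0$.

The accepted weights sum to $T(2^B-1)\ge M2^B$. The final reserves are nonnegative, and $\ell_{c,t}\le s_c+\delta$ for the true profile. Therefore

$$
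y_c(\bar x)\le5(s_c+\delta)+\frac{8nM}{M2^B}\le5s_c+6\delta .
$$

The functions $g$ and $a_c$ are affine and vanish at $p$. Equation (2) thus gives

$$
G(p')-G(p)=\frac{g(\bar z)}5+\sum_i\max_{c\in i}\Big\{\frac{a_c(\bar z)}5-s_c\Big\}\le\frac{\operatorname{cost}(\bar x)+6n\delta}{5}.
$$

By (3), $\operatorname{cost}(\mu_t)=-\mathbb E_tG(p)$. Acceptance is determined before a batch is swept, so the index of the $j$th accepted batch is a bounded stopping time. Its weight depends only on $j$. Optional stopping gives $\mathbb E\operatorname{cost}(\bar x)=-\mathbb E\,G(p)$. Finally, $6n\delta=\varepsilon/4$. ∎

It remains to show that rejections are far rarer than the bound $nM$ allows. The next lemma says that if averages of samples rarely exceed a threshold, then the expected excess of a single sample over that threshold is small.

**Lemma 7 (Averages detect tails).** *Let $X$ be a mean-zero random vector, and let $Z=\max_c(X_c)_+$. Suppose that $Z\le2^B$, where $B\ge3$. Suppose also that, for each $A\in\{1,2,4,\dots,2^B\}$, the average of $A$ independent copies of $X$ has some coordinate at least $1$ with probability at most $\rho$. If $\rho\le1/(24B)$, then*

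$$
\mathbb E(Z-1)_+\le30B\rho .
$$

*Proof.* Put $\zeta=\mathbb EZ$ and $\theta=4\zeta+1$. Each coordinate has mean zero, so $\mathbb E(-X_c)_+=\mathbb E(X_c)_+\le\zeta$.

Fix $A$, and let $\eta=\min\{\Pr(Z\ge A\theta),\,1/(4A)\}$. Using auxiliary coins, mark each of the $A$ copies independently with total probability $\eta$, marking only copies with $Z\ge A\theta$.

Condition on the value of one copy and on its being marked. Choose a coordinate $c$ in which it is at least $A\theta$. Some other copy is marked with probability at most $1/4$. By Markov's inequality, the negative parts of the other copies in coordinate $c$ sum to more than $4A\zeta$ with probability at most $1/4$. If neither event occurs, this copy is the only marked one, and the average in coordinate $c$ is at least $\theta-4\zeta=1$.

These outcomes are disjoint across copies, so $\rho\ge A\eta/2$. Since $\rho<1/8$, we have $\eta<1/(4A)$, and therefore

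$$
A\Pr(Z\ge A\theta)\le2\rho .
$$

The hypothesis for $A=1$ also gives $\Pr(Z\ge1)\le\rho$. Integrating the tail of $Z$ over $[1,\theta]$ and over the intervals $[A\theta,2A\theta]$,

$$
\mathbb E(Z-1)_+\le\theta\rho+2(B+1)\theta\rho\le3B\theta\rho .
$$

It follows that $\zeta\le1+\theta/8$. Hence $\theta\le5+\theta/2$, which gives $\theta\le10$. ∎

**Lemma 8 (Few rejections).** *A phase rejects $O(B^2Mn^{1/3})$ batches in expectation.*

*Proof.* Fix bidder $i$. Let $\rho_t$ be the probability, given the history before batch $t$, that some plan in the batch hits $i$. Set $\rho_t=0$ after the phase ends. Lemma 5 gives $\mathbb E_t\sum_{t'\ge t}\rho_{t'}\le M$. Consequently

$$
\mathbb E\sum_t\rho_t\le M,\qquad
\mathbb E\Big(\sum_t\rho_t\Big)^2\le2\,\mathbb E\sum_t\rho_t\,\mathbb E_t\sum_{t'\ge t}\rho_{t'}\le2M^2. \tag{7}
$$

Call batch $t$ *quiet* if $\rho_t\le1/(24B)$. By (7) and Markov's inequality,

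$$
\Pr(\text{at least }T/4\text{ batches are not quiet})\le2M^2(96B/T)^2. \tag{8}
$$

In a quiet batch, $\mu_t$ does not hit $i$, since otherwise $\rho_t=1$. Thus $\sigma_{c,t}>\ell_{c,t}\ge\delta$ for every $c\in i$. Define

$$
X_{c,t}=\frac{y_c(x^\star)-y_c(\mu_t)}{\sigma_{c,t}},\qquad Z_t=\max_{c\in i}(X_{c,t})_+ .
$$

Under the posterior before batch $t$, this vector has mean zero, and $Z_t\le6n/\delta\le2^B$. If an average of independent copies has a coordinate $c$ at least $1$, the corresponding average of ideal plans has $y_c\ge5\ell_{c,t}$ and hits $i$. Lemma 7 therefore gives $\mathbb E_t(Z_t-1)_+\le30B\rho_t$.

Put $K=T/(16M)$. Call a quiet batch $t$ *overturned* if $\mathbb E_{t'}(Z_t-1)_+\ge K$ at some later batch $t'$ of the phase. These conditional expectations form a nonnegative martingale in $t'$. By the maximal inequality, a quiet batch $t$ is overturned with conditional probability at most $30B\rho_t/K$. Using (7) and Markov's inequality again,

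$$
\Pr(\text{at least }T/4\text{ batches are overturned})\le\frac{120BM}{KT}=\frac{1920BM^2}{T^2}. \tag{9}
$$

We claim that bidder $i$ can cause a rejection only if the event in (8) or (9) occurs. Suppose that (4) fails for some $c\in i$ at batch $t'$ in stage $d$. By Lemma 6, $d\ge1$. Let $I$ be the set of $T$ accepted batches of stage $d-1$. Inequality (6) gives

$$
-\sigma_{c,t'}>\frac{R_c}{2^{d+1}M}\ge\frac1{8M}\sum_{t\in I}(\sigma_{c,t})_+ .
$$

Since $8MK=T/2$, more than $T/2$ batches $t\in I$ satisfy $K\sigma_{c,t}<-\sigma_{c,t'}$. For each of them, $\ell_{c,t'}\ge\ell_{c,t}$ implies

$$
y_c(\mu_{t'})-y_c(\mu_t)\ge\sigma_{c,t}-\sigma_{c,t'}>(K+1)\sigma_{c,t}.
$$

If such a batch is quiet, then $\mathbb E_{t'}X_{c,t}>K+1$, so it is overturned. More than $T/2$ batches are therefore overturned or not quiet, which proves the claim.

By (8) and (9), bidder $i$ causes a rejection with probability $O(B^2M^2/T^2)=O(B^2n^{-2/3})$. It never causes more than $M$. Summing over the $n$ bidders proves the lemma. ∎

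*Proof of Theorem 2.* Every posted vector is a convex combination of points of $P$. By Lemma 8, a phase has $BT+O(B^2Mn^{1/3})=O(kB^3n^{1/3})$ batches in expectation. A batch takes $B(B+2)$ rounds, and an attempt has $4B$ phases. An attempt therefore takes $O(kB^6n^{1/3})$ rounds in expectation.

We have $G(0)\le n$ and $(4/5)^4<1/2$. By Lemma 6, the final anchor has expected gap at most $2^{-B}n+\varepsilon/4\le\varepsilon/2$. Since $G\ge0$, Markov's inequality shows that it clears with probability at least $1/2$.

Both estimates hold for every prior on clearable profiles, including the posterior after any number of failed attempts. The expected total is thus at most twice the bound for one attempt. Finally, $B=O(\log(2n/\varepsilon))$. ∎

*Proof of Corollary 3.* Let $V$ be the finite set of profiles, and let $R_0$ be the bound in Theorem 2. Consider the vectors of expected round counts, indexed by $V$, of all policies for which every entry is finite. They form a nonempty convex set.

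Suppose that none of these vectors has all entries below $3R_0$. The separating hyperplane theorem then gives a distribution $F$ on $V$ under which every such policy costs at least $3R_0$. Apply Theorem 2 to the equal mixture of $F$ and the uniform distribution on $V$. The resulting policy has finite cost on every profile and cost at most $2R_0$ under $F$, a contradiction. ∎

### A.3 Comparison with Single-Minded Bidders

This elementary argument shows that Theorem 1 needs $k\ge2$. Suppose bidder $i$ has one bundle $S_i$ with value $v_i$. Call $p$ *covering* if $p(S_i)\ge v_i$ for all $i$. A covering vector has gap $\sum_jp_j-W^\star$. A clearable profile has a covering zero-gap vector $p^\star$, obtained from any zero-gap vector by adding each winner's utility to the price of one of its items.

Start with the covering vector that prices one item of each bundle at $1$. Its total is at most $n$. Given a covering vector $p$, post $(1-2^{-h})p$ for $h=1,\dots,B$. Let $\bar v_i$ be the minimum of $p(S_i)$ and the quotes that bidder $i$ declines. Then

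$$
v_i\le\bar v_i\le\tfrac12\big(p(S_i)+v_i\big)+2^{-B}p(S_i).
$$

Replace $p$ by a nonnegative vector $p'$ of least total price subject to $p'(S_i)\ge\bar v_i$ for all $i$. Both $p$ and $(\frac12+2^{-B})p+\frac12p^\star$ are feasible for this program. Thus $p'$ is covering, its total is at most $n$, and $G(p')\le G(p)/2+2^{-B}n$. After $B$ repetitions the gap is at most $3\cdot2^{-B}n<\varepsilon$, so posting the last vector clears within $B^2+1$ rounds.
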